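\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{policy}{Channel Selection Policy}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Coordination without Collaboration in Secondary Networks of Unknown Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ secondary users that a coordinator assigns, during $T$ slots, to $N\geq K$ channels of unknown and user-dependent quality. The worst-case regret is of order $K\sqrt{NT}$ in general. It falls to $\sqrt{KNT}$ when the users are known to be symmetric and pool their rewards. We show that, up to logarithmic factors, this gain requires neither the knowledge nor the pooling. We make three contributions. First, we subtract a fixed random handicap, with a self-tuned scale, from each Upper Confidence Bound (UCB) index before running the Hungarian algorithm. In every network, this single policy has regret $\tilde O(\max\{1,\|x\|\}\sqrt{KNT})$ against every time-sharing schedule $x$, where $\|x\|$ is the Frobenius norm. If the users fall into $m$ types, its regret is therefore $\tilde O(\sqrt{mKNT})$, although it knows neither $m$ nor the types, and the types need not be separated or balanced. Second, we prove a matching lower bound, so that one policy is nearly minimax optimal for all $m$ at once. Third, we determine up to universal constants the expected cost of a random assignment problem under an arbitrary throughput constraint. This result is what allows the policy to tune itself.
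\end{abstract}

\section{Introduction}

In Opportunistic Spectrum Access (OSA), secondary users (SUs) transmit on licensed channels while the primary users (PUs) leave them idle. The value of a channel to an SU depends on the PUs' activity and on the SU's own detector, and it has to be learned from experience. The SUs must also stay on distinct channels while they learn.

Jouini, Di Felice, Bononi and Moy \cite{Jouini} distinguish two ways in which SUs can work together. \textit{Coordination} gives each SU its own channel in each slot. \textit{Collaboration} lets an SU learn from the rewards of the others. In a \textit{symmetric} network, where all $K$ SUs see the same channel qualities, they show that collaboration divides the logarithmic regret bound of each SU by $K$. However, their policy must be told whether the network is symmetric. They note that the symmetric scheme can fail if the assumption is wrong, and in their simulations, symmetric SUs that ignore their symmetry lose the gain. The designer thus has to bet on a structure that is part of the unknown environment. Most networks, moreover, lie between the two cases: some SUs resemble each other, and nobody knows which.

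This study shows that, for worst-case regret, no bet is needed. A suitable form of coordination delivers the gain of collaboration to whatever extent the network allows it. We make three contributions. First, we give a policy that calls the Hungarian algorithm once per slot and never pools the rewards of different SUs. With $N$ channels, $T$ slots and $m$ distinct types of SUs, its regret is
\[
\tilde O\big(\sqrt{mKNT}\big)\qquad\text{simultaneously for all } m=1,\dots,K,
\]
where $\tilde O$ hides logarithmic factors. This is a special case of a bound that assumes no structure at all and also covers approximate types (Theorem~\ref{thm:main}). Second, we show that the rate is optimal up to these factors, even among policies that know the types and pool their rewards (Theorem~\ref{thm:lower}). Third, we prove that the expected cost of a constrained random assignment problem is, within constant factors, the value of a quadratic program (Theorem~\ref{thm:assign}). This is the main step of the analysis.

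We review earlier work in Section~\ref{sec:related} and set up the model in Section~\ref{sec:model}. The policy is given in Section~\ref{sec:policy}, and the schedules with which it competes in Section~\ref{sec:alloc}. Section~\ref{sec:theory} contains the theorems, Section~\ref{sec:disc} discusses what they mean for reward sharing, and Section~\ref{sec:concl} closes with open questions. Technical proofs are in the Appendix.

\section{Related work}\label{sec:related}

A network known to be symmetric is a bandit with multiple plays \cite{Anantharam}, for which regret $O(\sqrt{KNT})$ is achievable \cite{ABL}. Gai, Krishnamachari and Jain \cite{Gai} treated non-symmetric networks by running the Hungarian algorithm on UCB indexes. This method has regret $\tilde O(K\sqrt{NT})$ \cite{Kveton}, and a decentralized version is given in \cite{Shi}. These bounds do not improve when some SUs happen to be alike.

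A second line of work learns which users are alike and then pools their data, in models without collisions. The methods of \cite{Gentile,Pal} rely on separation or incoherence conditions. Lee \textit{et al.} \cite{Lee} avoid such conditions, and for a known number $m$ of types their bound reads $\tilde O(\sqrt{m^3KNT})$ in our notation. For matchings, \cite{Sentenac,Tang} exploit a low rank that is assumed in advance.

Adapting to an unknown structure is usually costly in bandit problems. Lattimore \cite{Lattimore} determined the price of favoring some arms, and we borrow from his unbalanced UCB the idea of subtracting an arm-dependent term from the index. When many arms are optimal, it is classical to examine only a random sample of them \cite{Berry}. Zhu and Nowak \cite{Zhu} proved that no single policy is minimax optimal for every number of optimal arms, and Marinov and Zimmert \cite{Marinov} proved a similar impossibility for contextual model selection. Bounds that scale with the norm of the comparator are known when actions can be scaled toward zero \cite{Hoeven}, which assignments cannot.

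Our analysis concerns assignments with independent exponential costs of mean one. On the complete $K\times K$ graph, the expected minimum cost is $\sum_{i\leq K}i^{-2}<\pi^2/6$ \cite{Aldous,Linusson}. Dyer, Frieze and McDiarmid \cite{DFM} bound the expected optimum of a linear program with $d$ constraints by the sum of the $d$ largest entries of any feasible point. Bounds for uniformly spread families appear in \cite{FKNP}. We need a bound that is quadratic in the feasible point, and we obtain it with Lewis weights \cite{Lewis,CohenPeng}.

Apart from \cite{Jouini}, the work closest in purpose is that of Wang \textit{et al.} \cite{Wang}, on similar players without collisions. They obtain the gain of pooling when the degree of similarity is known. When it is unknown, their algorithm gives up part of the worst-case guarantee. To our knowledge, no earlier channel assignment policy attains both $\tilde O(\sqrt{KNT})$ on symmetric networks and $\tilde O(K\sqrt{NT})$ on all networks.

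\section{Network model}\label{sec:model}

\subsection{Primary Network}
There are $N$ channels and $T$ slots. In each slot, channel $n$ is idle with an unknown probability $\mu_n$, independently of the past.

\subsection{Secondary Network}
There are $K\leq N$ SUs. An SU senses one channel per slot, and its reward is $1$ if the channel is idle and is sensed idle, and $0$ otherwise. If $\epsilon^{(k)}_n$ is the false alarm probability of SU $k$ on channel $n$, the \textit{pair} $e=(k,n)$ has the unknown quality
\[
\lambda_e=\lambda^{(k)}_n=(1-\epsilon^{(k)}_n)\mu_n .
\]
Our upper bounds use only the following: the $K\times N$ reward matrices of different slots are i.i.d., with entries in $[0,1]$ and mean $\lambda$. Rewards within a slot may be dependent.

An \textit{assignment} gives a distinct channel to each SU, and we identify it with its $0/1$ matrix. In slot $t$, a coordinator chooses an assignment $M_t$ based on the past, and the rewards of its $K$ pairs are then observed. For matrices we write $a\cdot b=\sum_ea_eb_e$ and $\|a\|^2=a\cdot a$.

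\begin{definition}[Types]
Two SUs have the same \textit{type} if their rows of $\lambda$ are equal. A network with one type is \textit{symmetric}.
\end{definition}

\section{Learning Mechanism}\label{sec:policy}

Let $L=\ln(2KNT)$. Let $T_e(t)$ be the number of uses of pair $e$ before slot $t$, and let $\overline W_e(t)$ be the average of the corresponding rewards. The UCB index of the pair is
\[
B_e(t)=\overline W_e(t)+\sqrt{L/T_e(t)},\qquad\text{with } B_e(t)=1 \text{ if } T_e(t)=0 .
\]
Each pair also carries a random \textit{handicap} $h_e$, which is charged at a common \textit{price} $\sigma$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{policy}[Handicapped UCB]\label{pol}
\textbf{Before the first slot.} Draw independent exponential variables $\eta_e$ of mean one, and set
\[
h_e=\eta_e+\frac1K,\qquad \Gamma=9L\sum_e\frac1{h_e},\qquad \sigma_i=2^{-i}\sqrt{\Gamma/T}\quad(i\geq0).
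\]
Start epoch $i=0$.

\textbf{In every slot $t$ of epoch $i$.}
\begin{itemize}
\item Step 1: With the Hungarian algorithm, find an assignment $M_t$ that maximizes $(B(t)-\sigma_ih)\cdot M$.
\item Step 2: Each SU uses its channel and updates its own index.
\item Step 3: If the sum of $h\cdot M_s$ over the slots $s\leq t$ of this epoch is at least $6\cdot4^iT$, start epoch $i+1$ in the next slot.
\end{itemize}
\end{policy}}}
\medskip

Handicaps and statistics are kept from one epoch to the next. There is no initial sweep, and a pair with a large handicap may never be tried. The only inputs are $K$, $N$ and $T$.

\section{Resource Allocation with Time Sharing}\label{sec:alloc}

\subsection{Schedules}

\begin{definition}[Schedule]
A \textit{schedule} is a nonnegative $K\times N$ matrix whose rows sum to one and whose columns sum to at most one. The set of schedules is denoted by $\cP$.
\end{definition}

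By the Birkhoff--von Neumann theorem, $\cP$ is the convex hull of the assignments. A schedule $x$ is thus a way of sharing time among assignments. Its throughput is $\lambda\cdot x$, and the best throughput is $\lambda^*=\max_{x\in\cP}\lambda\cdot x$.

The norm of a schedule is small when channels are widely shared. A fixed assignment has $\|x\|^2=K$. A group of $g$ SUs that share $g$ channels in Round Robin fashion contributes $g^2\cdot g^{-2}=1$ to $\|x\|^2$, whatever its size. Define
\[
F(\rho)=\max\{\lambda\cdot x:\ x\in\cP,\ \|x\|\leq\rho\},\qquad\rho\geq1 .
\]
The uniform schedule is always feasible here. The function $F$ is nondecreasing, and it is concave by the triangle inequality.

\subsection{Role of the Handicaps}
Suppose that there are $m$ types. Permuting the channels within a type preserves optimality. By the formula of \cite{Linusson}, the least handicapped optimal assignment therefore has expected handicap at most $1+m\pi^2/6$. With a constant price $\sigma$, Lemma~\ref{lem:explore} of the Appendix bounds the regret by
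\[
\sigma T(1+m\pi^2/6)+\E[\Gamma]/\sigma+1 .
\]
This is $\tilde O(\sqrt{mKNT})$ if $\sigma$ is tuned to $m$.

The difficulty is that $m$ is unknown. A price that is too high hides good pairs, and the policy might never notice them. We will show that it does notice. If a concentrated schedule is much better than the current assignments, a small dose of it is affordable even at the current price. The policy then accumulates handicap, and Step 3 lowers the price.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Definitions of the Regret}
The regret against a schedule $x$ and the regret of the network are
\[
R_T(x)=T\,\lambda\cdot x-\E\Big[\sum_{t=1}^T\lambda\cdot M_t\Big],\qquad R_T=\max_{x\in\cP}R_T(x).
\]
Expectations include the randomness of the policy.

\subsection{Theoretical Results: Arbitrary Networks}

\noindent\fbox{\parbox{0.97\textwidth}{
\begin{theorem}[Upper bound against every schedule]\label{thm:main}
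There is a universal constant $c$ such that, for every network, every horizon $T$ and every schedule $x$, Policy~\ref{pol} satisfies
\[
R_T(x)\leq c\,\rho\,\sqrt{KNT\,\ln(2\rho)\ln(2K)\ln(2KNT)},\qquad\rho=\max\{1,\|x\|\}.
\]
\end{theorem}}}
\medskip

\begin{IEEEproof}
We use Lemmas~\ref{lem:explore} and~\ref{lem:compare} of the Appendix. Write $H_t=h\cdot M_t\geq1$. Lemma~\ref{lem:explore} gives an event of probability at least $1-1/(2KNT)$ on which, in every slot $t$ of every epoch $i$,
\begin{equation}\label{eq:opt}
\lambda\cdot y-\lambda\cdot M_t\leq\sigma_i\,h\cdot y-\tfrac12\sigma_iH_t+D_t\qquad\text{for all }y\in\cP .
\end{equation}
Here $D_t\geq0$, and the sum of $D_t$ over epoch $i$ is at most $\Gamma/\sigma_i=2^i\sigma_0T$. We work on this event. Lemma~\ref{lem:compare} gives a random variable $C\geq1$, whose moments are bounded by universal constants, such that:
\begin{itemize}
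\item[(a)] for every $\rho'\geq1$, some $y\in\cP$ has $\lambda\cdot y\geq F(\rho')$ and $h\cdot y\leq C^2\rho'^2$;
\item[(b)] every $y\in\cP$ has $\lambda\cdot y\leq F(C\sqrt{h\cdot y})$.
\end{itemize}

Put $C_1=2C^4$ and $G_t=F(\rho)-\lambda\cdot M_t$. Since $\lambda\cdot x\leq F(\rho)$, it suffices to bound $\sum_tG_t$. By (a) and (\ref{eq:opt}),
\begin{equation}\label{eq:direct}
G_t\leq C_1\sigma_i\rho^2-\tfrac12\sigma_iH_t+D_t .
\end{equation}
Now take $\tau\in(0,1]$ and $\rho'=(1-\tau)C\sqrt{H_t}+\tau\rho\geq1$. By concavity and (b), $F(\rho')\geq\lambda\cdot M_t+\tau G_t$. The schedule that (a) provides for $\rho'$ has handicap at most $C_1(H_t+\tau^2\rho^2)$. Inserting it in (\ref{eq:opt}) gives
\begin{equation}\label{eq:mix}
\tau G_t\leq C_1\sigma_i(H_t+\tau^2\rho^2)+D_t .
\end{equation}

Let $I$ be the epoch of slot $T$, and let $n_i$ be the number of slots in epoch $i$. Let $J=\lceil\log_2\rho\rceil$, so that $\rho\leq2^J<2\rho$.

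\textit{Epochs $i\geq J$.} We sum (\ref{eq:direct}). The first term contributes at most $C_1\sigma_0\rho T$ in total. If $i<I$, the $H_t$ of the epoch add up to at least $6\cdot4^iT$, so the other two terms contribute at most $-2^{i+1}\sigma_0T$. In epoch $I$ they contribute at most $2^I\sigma_0T$. When $I>J$, this is cancelled by epoch $I-1$. When $I=J$, it is at most $2\rho\sigma_0T$. These epochs therefore contribute at most $3C_1\rho\sigma_0T$.

\textit{Epochs $i<J$.} The last slot of the epoch has $G_t\leq K$. Over the other slots, the $H_t$ add up to less than $6\cdot4^iT$. By (\ref{eq:mix}), the epoch contributes at most
\[
K+7C_1\sigma_0T\,\frac{2^i}{\tau}+C_1\sigma_0\rho^2n_i\,\frac{\tau}{2^i}.
\]
Choose $\tau=\min\{1,2^i\sqrt J/\rho\}$. Then $2^i/\tau\leq2^i+\rho/\sqrt J$ and $\tau/2^i\leq\sqrt J/\rho$. The sum over $i<J$ is at most $JK+C_1\rho\sigma_0T(14+8\sqrt J)$.

Outside the event of Lemma~\ref{lem:explore}, the loss is at most $KT$. Since $\sigma_0T=\sqrt{\Gamma T}$, the Cauchy--Schwarz inequality yields
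\[
R_T(x)\leq1+JK+\rho\,(17+8\sqrt J)\sqrt{T\,\E[C_1^2]\,\E[\Gamma]} .
\]
Finally, $\E[1/h_e]\leq\int_0^1\frac{du}{u+1/K}+1=\ln(K+1)+1$, so $\E[\Gamma]=O(KNL\ln(2K))$. Together with $JK\leq2\rho\sqrt{KNT}$, this proves the theorem.
\end{IEEEproof}

\subsection{Theoretical Results: Networks with Unknown Types}

\begin{corollary}\label{cor}
Consider any partition of the SUs into $m$ groups such that $|\lambda^{(k)}_n-\lambda^{(k')}_n|\leq\varepsilon$ for all $n$ whenever $k$ and $k'$ are in the same group. Then Policy~\ref{pol} satisfies
\[
R_T\leq c\sqrt{mKNT\,\ln(2m)\ln(2K)\ln(2KNT)}+\varepsilon KT .
\]
\end{corollary}
\begin{IEEEproof}
Fix an optimal assignment, and let each group share equally the channels that its members hold in it. The resulting schedule has $\|x\|^2=m$ and $\lambda\cdot x\geq\lambda^*-\varepsilon K$. Apply Theorem~\ref{thm:main}.
\end{IEEEproof}

With $\varepsilon=0$, the cases $m=1$ and $m=K$ give the symmetric and the general rate. The bound also covers networks in which no two SUs are equal. Suppose that the SUs stand at unknown points of the unit square and that each channel's quality is a $1$-Lipschitz function of position. For $KT\geq N$, a grid with about $\sqrt{KT/N}$ cells gives a regret per SU and per slot of $\tilde O\big((N/(KT))^{1/4}\big)$.

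\begin{theorem}[Lower bound with known types]\label{thm:lower}
Let $1\leq m\leq K\leq N$ and $mN\geq256K$. There is a partition of the SUs into $m$ groups with the following property. For every policy, some network with equal rows within each group, and with independent Bernoulli rewards, has
\[
R_T\geq\tfrac1{1200}\min\big\{KT,\sqrt{mKNT}\big\}.
\]
\end{theorem}

The proof is at the end of the Appendix. Some condition on $mN/K$ is necessary, since every assignment is optimal when $m=1$ and $N=K$.

\subsection{Theoretical Results: Job Assignment with Random Costs}

Properties (a) and (b) above say that the handicap needed to reach a given throughput is comparable to the squared norm needed to reach it. They come from the next theorem.

\begin{theorem}[Constrained random assignment]\label{thm:assign}
Let the $\eta_e$ be independent exponential variables of mean one. For any $\lambda$ and any $v\leq\lambda^*$, put
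\[
Z(v)=\min\{\eta\cdot y:\ y\in\cP,\ \lambda\cdot y\geq v\},\qquad
Q(v)=\min\{\|x\|^2:\ x\in\cP,\ \lambda\cdot x\geq v\}.
\]
Then
\[
\tfrac12Q(v)\leq\E[Z(v)]\leq3200\,(Q(v)+1).
\]
\end{theorem}
\begin{IEEEproof}
Let $y$ be a minimizer for $Z(v)$, and let $\bar y=\E[y]$, which is feasible for $Q(v)$. Since $0\leq y_e\leq1$ and $\mathbb P(\eta_e\leq u)\leq u$,
\[
\E[\eta_ey_e]=\int_0^\infty\E[y_e\mathbf 1_{\{\eta_e>u\}}]\,du\geq\int_0^{\bar y_e}(\bar y_e-u)\,du=\tfrac12\bar y_e^2 .
\]
This gives the lower bound.

For the upper bound, let $x$ attain $Q(v)$. If $K<N$, add $N-K$ dummy SUs, with zero qualities and new independent costs, that share the unused capacity of each channel equally. The new entries are at most $1/(N-K)$ and sum to $N-K$. Thus $x$ becomes doubly stochastic, and $\|x\|^2$ grows by at most one. Consider the nonnegative matrices $y$ that vanish outside the support of $x$ and have the same row sums, column sums and throughput as $x$. By Lemma~\ref{lem:lp}, the expected minimum of $\eta\cdot y$ over them is at most $32\sum_ex_e\ell_e$, where the $\ell_e$ are the Lewis weights of these constraints. By Lemma~\ref{lem:lewis}, $\sum_ex_e\ell_e\leq100\|x\|^2$. Deleting the dummy rows can only lower the cost.
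\end{IEEEproof}

For instance, take $K=N=v$, and let $\lambda$ be the adjacency matrix of any bipartite graph with a perfect matching. Since $Q(v)\geq1$ here, the expected cost of its cheapest perfect matching is within constant factors of the least squared norm of a fractional perfect matching.

The quadratic form of the bound is essential. Let $K=N$, and mix the uniform schedule with a fraction $\tau$ of a fixed assignment. The inequality of \cite{DFM} bounds the cost of reaching this throughput by $O(1+\tau N)$, while Theorem~\ref{thm:assign} gives $O(1+\tau^2N)$. This is the factor $\tau^2$ in (\ref{eq:mix}). With $\tau$ in its place, mixing would bring no gain.

\section{Reward Sharing: Discussion}\label{sec:disc}

\subsubsection{What is exchanged} The SUs report their indexes to the coordinator and receive a channel. No reward of one SU ever enters an estimate of another. The gain comes from a division of labor: a channel is examined closely only by the SUs whose handicap on it is small, and a channel needs only one SU.

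\subsubsection{Convergence time} With $m$ types, the regret per SU and per slot is below $\varepsilon$ at a horizon of $\tilde O(mN/(K\varepsilon^2))$ slots. When $K$ and $N$ are comparable and $m$ is fixed, this horizon is polylogarithmic in the size of the network. A policy that begins by trying every pair needs $N$ slots for that step alone.

\subsubsection{Logarithmic regret} Our bounds are uniform over networks, and they are not logarithmic in $T$. By the Lai--Robbins argument \cite{Lai,Combes}, a policy with logarithmic regret on all networks must explore each poor channel with every SU. The factor $K$ observed in the long simulations of \cite{Jouini} is therefore unavoidable in the coefficient of $\ln T$. The two facts are compatible. For a symmetric network with gap $\Delta$, the quantity $KN/\Delta$ is below $\sqrt{KNT}$ once $T\geq KN/\Delta^2$. Theorem~\ref{thm:main} shows that this exploration can be postponed until it is affordable.

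\section{Conclusion}\label{sec:concl}

Up to logarithmic factors, a coordinated secondary network attains the worst-case regret of the best collaborative scheme without knowing which SUs are alike, or whether any are. Random handicaps and one self-tuned price suffice. The constants in our proofs are large and were not optimized, and we do not know which of the logarithmic factors are necessary. Our guarantees concern total throughput. Fairness along each sample path, and an implementation without a coordinator, remain open.

\section*{Appendix: Proofs}

Lemmas~\ref{lem:explore} and~\ref{lem:compare} were used for Theorem~\ref{thm:main}. Lemmas~\ref{lem:lp} and~\ref{lem:lewis} were used for Theorem~\ref{thm:assign} and depend on no other result of this paper.

\begin{lemma}[Cost of exploration]\label{lem:explore}
With probability at least $1-1/(2KNT)$, the following holds for every set $\mathcal T$ of slots in which Step 1 uses the same price $\sigma$. There are numbers $D_t\geq0$ with $\sum_{t\in\mathcal T}D_t\leq\Gamma/\sigma$ such that, for all $t\in\mathcal T$ and $y\in\cP$,
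\[
\lambda\cdot y-\lambda\cdot M_t\leq\sigma\,h\cdot y-\tfrac12\sigma\,h\cdot M_t+D_t .
\]
\end{lemma}
\begin{IEEEproof}
The rewards observed on a pair form an initial segment of an i.i.d.\ sequence. By Hoeffding's inequality, except with probability $2KNT\exp(-2L)=1/(2KNT)$, the average of the first $s$ terms is within $\sqrt{L/s}$ of $\lambda_e$ for all $e$ and all $s\leq T$. Then $B_e(t)-\lambda_e$ is nonnegative. It is at most $2\sqrt{L/T_e(t)}$ if $T_e(t)\geq1$, and at most $1$ otherwise. Put
\[
D_t=\sum_{e\in M_t}\big(B_e(t)-\lambda_e-\tfrac12\sigma h_e\big)_+ .
\]
Since $M_t$ also maximizes $(B(t)-\sigma h)\cdot y$ over $\cP$,
\[
(\lambda-\sigma h)\cdot y\leq(B(t)-\sigma h)\cdot M_t\leq\lambda\cdot M_t-\tfrac12\sigma\,h\cdot M_t+D_t .
\]
With $g=\sigma h_e/2$, the total contribution of pair $e$ to $\sum_{t\in\mathcal T}D_t$ is at most
\[
(1-g)_++\int_0^\infty\big(2\sqrt{L/s}-g\big)_+ds\leq\frac1{4g}+\frac{4L}g\leq\frac{9L}{\sigma h_e}.
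\]
Summing over $e$ gives $\Gamma/\sigma$.
\end{IEEEproof}

\begin{lemma}[Handicap and norm]\label{lem:compare}
For every $\lambda$, there is a function $C\geq1$ of $\eta$ that satisfies properties (a) and (b) in the proof of Theorem~\ref{thm:main}. For each $p$, the moment $\E[C^p]$ is bounded by a constant that depends only on $p$.
\end{lemma}
\begin{IEEEproof}
For integers $j\geq0$, put $Y_j=\sqrt{Z(F(2^j))}$ and $z_j=\sqrt{\E[Y_j^2]}$. Since $Q(F(2^j))\leq4^j$, Theorem~\ref{thm:assign} gives $z_j\leq80\cdot2^j$. If $F(2^j)<\lambda^*$, then $Q(F(2^j))=4^j$. Indeed, a schedule with throughput $F(2^j)$ and norm less than $2^j$ could be moved slightly toward an optimal assignment, contradicting the definition of $F$. In this case Theorem~\ref{thm:assign} also gives $z_j\geq2^j/\sqrt2$.

Write $\eta_e=(g_e^2+g_e'^2)/2$ with independent standard Gaussian variables. For each schedule $y$, the function $\sqrt{\eta\cdot y}$ is a seminorm of the Gaussian vector, and it is $1/\sqrt2$-Lipschitz because $y_e\leq1$. The minimum $Y_j$ has the same Lipschitz constant. The Gaussian concentration and Poincar\'e inequalities \cite{BLM} give $\mathbb P(|Y_j-\E Y_j|\geq u)\leq2\exp(-u^2)$ and $\mathrm{Var}(Y_j)\leq1/2$. In particular $|z_j-\E Y_j|\leq1$. Hence
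\[
\Xi=\sup_{j\geq0}\big(|Y_j-z_j|-2^j/5\big)_+
\]
satisfies $\mathbb P(\Xi>1+u)\leq2\exp(-u^2)\sum_j\exp(-4^j/25)$ for $u\geq0$. We take $C=163+4\,\Xi$, which has the required moments. Note that $h\cdot y=\eta\cdot y+1$ on $\cP$.

For (a), choose $j$ with $\rho'\leq2^j<2\rho'$, and let $y$ attain $Z(F(2^j))$. Then $\lambda\cdot y\geq F(\rho')$ and
\[
\sqrt{h\cdot y}\leq1+Y_j\leq1+81\cdot2^j+\Xi\leq C\rho' .
\]

For (b), let $j\geq0$ be the least integer with $2^{j-1}>\sqrt{\eta\cdot y}+\Xi$. Then $2^j\leq4(1+\Xi)\sqrt{h\cdot y}\leq C\sqrt{h\cdot y}$. If $\lambda\cdot y>F(2^j)$, then $F(2^j)<\lambda^*$ and
\[
\sqrt{\eta\cdot y}\geq Y_j\geq\big(1/\sqrt2-1/5\big)2^j-\Xi\geq2^{j-1}-\Xi ,
\]
which contradicts the choice of $j$. Thus $\lambda\cdot y\leq F(2^j)\leq F(C\sqrt{h\cdot y})$.
\end{IEEEproof}

We now recall the theorem of Lewis \cite{Lewis,CohenPeng} in the form that we need. Let $(a_e)_{e\in E}$ be finitely many nonzero vectors spanning a Euclidean space of dimension $d$. For every $w\in(0,\infty)^E$, there is a unique $\delta\in(0,\infty)^E$ such that
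\begin{equation}\label{eq:lewis}
\delta_e^2=a_e^\top A^{-1}a_e\quad\text{for all }e,\qquad\text{where }A=\sum_f\frac{w_f}{\delta_f}\,a_fa_f^\top .
\end{equation}
The numbers $\ell_e(w)=w_e\delta_e$ are the $\ell_1$ \textit{Lewis weights} of the vectors $w_ea_e$. With $u_e=A^{-1/2}a_e/\delta_e$, equation (\ref{eq:lewis}) gives
\begin{equation}\label{eq:iso}
\|u_e\|=1,\qquad\sum_e\ell_eu_eu_e^\top=\mathrm{Id},\qquad\sum_e\ell_e=d .
\end{equation}

\begin{lemma}[Linear programs with exponential costs]\label{lem:lp}
For every $x\in(0,\infty)^E$ and independent exponential costs $\eta_e$ of mean one,
\[
\E\Big[\min\Big\{\eta\cdot y:\ y\geq0,\ \sum_ey_ea_e=\sum_ex_ea_e\Big\}\Big]\leq32\sum_ex_e\ell_e(x).
\]
\end{lemma}
\begin{IEEEproof}
We build $y$ in small random steps that preserve the constraints, and we then couple the steps with the costs.

\textit{One step.} Let $\beta=1/16$ and $\gamma=\beta/d$. Start with $y=0$ and the residual $w^{(0)}=x$. Given the current residual $w$, with its quantities $\delta,\ell,u,A$, draw an index $e$ with probability $\ell_e/d$. Add $\beta/\delta_e$ to $y_e$, and replace $w$ by
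\[
w'_f=w_f\big(1-\gamma-\beta\langle u_f,u_e-\bar u\rangle\big),\qquad\bar u=\frac1d\sum_f\ell_fu_f .
\]
By (\ref{eq:iso}), $\sum_fw_f\langle u_f,z\rangle a_f=A^{1/2}z$ for every vector $z$. Also $A^{1/2}u_e=a_e/\delta_e$ and $A^{1/2}\bar u=\frac1d\sum_fw_fa_f$. Therefore
\[
\sum_fw'_fa_f=\sum_fw_fa_f-\frac\beta{\delta_e}a_e ,
\]
so $\sum_f(y_f+w_f)a_f$ never changes. Given $w$, the expected increment of $y$ is $\gamma w$, and $\E[w']=(1-\gamma)w$.

Write $w'_f=(1-\gamma)w_f(1-\zeta_f)$. Given $w$, the variable $\zeta_f$ has mean zero, and (\ref{eq:iso}) shows that
\[
|\zeta_f|\leq\frac{2\beta}{1-\gamma}\leq\frac2{15},\qquad
\E[\zeta_f^2]\leq\frac{\beta^2}{d(1-\gamma)^2}\leq\frac\gamma{14}.
\]
The residuals thus stay positive. Their expectations are summable, so they tend to zero almost surely. The limiting $y$ has mean $x$ and satisfies $\sum_ey_ea_e=\sum_ex_ea_e$.

For $|\zeta|\leq2/15$, we have $(1-\zeta)^4\leq1-4\zeta+7\zeta^2$ and $(1-\zeta)^{-2}\leq1+2\zeta+7\zeta^2$. After $i$ steps, the ratios $\omega_f=w^{(i)}_f/x_f$ therefore satisfy
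\begin{equation}\label{eq:moments}
\E[\omega_f^4]\leq(1-\gamma)^{4i}(1+\gamma/2)^i,\qquad
\E[\omega_f^{-2}]\leq(1-\gamma)^{-2i}(1+\gamma/2)^i .
\end{equation}

\textit{Stability of the weights.} Let $\delta^0,\ell^0,u^0$ refer to $x$, let $\delta$ and $A$ refer to $w^{(i)}$, and put $r_e=\delta_e/\delta^0_e$. By (\ref{eq:iso}), $a_e=\sum_f\theta_fa_f$ with $\theta_f=x_f\delta^0_e\langle u^0_e,u^0_f\rangle$. For every $z$, the Cauchy--Schwarz inequality gives
\[
\langle a_e,z\rangle^2\leq(z^\top Az)\sum_f\theta_f^2\delta_f/w^{(i)}_f .
\]
Taking $z=A^{-1}a_e$, we obtain
\[
r_e^2\leq\sum_f\ell^0_f\langle u^0_e,u^0_f\rangle^2\,\frac{r_f}{\omega_f}.
\]
The coefficients of $r_f/\omega_f$ are deterministic and sum to one. All moments are finite, since $w^{(i)}$ takes finitely many values. Hence
\[
\max_e\E[r_e^2]\leq\sqrt{\max_f\E[r_f^2]\,\max_f\E[\omega_f^{-2}]},
\qquad\text{so}\qquad\max_e\E[r_e^2]\leq\max_f\E[\omega_f^{-2}] .
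\]
Combining this with (\ref{eq:moments}) and Cauchy--Schwarz once more,
\begin{equation}\label{eq:decay}
\E\big[w^{(i)}_e\ell_e(w^{(i)})\big]=x_e\ell^0_e\,\E[\omega_e^2r_e]\leq(1-\gamma/2)^i\,x_e\ell^0_e .
\end{equation}

\textit{Coupling with the costs.} Give each $e$ an independent unit-rate Poisson process on $(0,\infty)$ whose first point is $\eta_e$, and a pointer that starts at $0$. At step $i$, move all pointers forward, at speeds $\ell_e(w^{(i)})$, until one of them reaches a new point of its process. Draw that index. By memorylessness, the draw has the required conditional law. The total speed is always $d$, so the durations $s_i$ of the steps are exponential with mean $1/d$ and independent of the whole sequence of draws.

If $e$ is drawn at step $i$, then $\eta_e\leq\sum_{j\leq i}s_j\ell_e(w^{(j)})$. Let $y^{\geq j}$ be the total added to $y$ at steps $i\geq j$. Then
\[
\eta\cdot y\leq\sum_{j\geq0}s_j\sum_e\ell_e(w^{(j)})\,y^{\geq j}_e,\qquad
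\E[y^{\geq j}\mid w^{(j)}]=\sum_{i\geq j}\gamma(1-\gamma)^{i-j}w^{(j)}=w^{(j)} .
\]
By (\ref{eq:decay}), $\E[\eta\cdot y]\leq\frac2{d\gamma}\sum_ex_e\ell^0_e=32\sum_ex_e\ell_e(x)$.
\end{IEEEproof}

The next proof starts from a familiar fact: effective resistances are close to sums of inverse degrees when the spectral gap is large \cite{Luxburg}. We have no spectral gap, so we count the exceptional eigenvalues instead.

\begin{lemma}[Lewis weights of a doubly stochastic matrix]\label{lem:lewis}
Let $x$ be doubly stochastic, and view its support $E$ as a bipartite graph on the rows and columns. For $e=(k,n)\in E$, let $a_e=(\mathbf 1_k-\mathbf 1_n,\lambda_e)$, where $\mathbf 1_v$ is the coordinate vector of vertex $v$ and the $\lambda_e$ are arbitrary. Define the Lewis weights within the span of these vectors. Then
\[
\sum_ex_e\ell_e(x)\leq100\|x\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
Put $c_e=x_e/\delta_e$, so that $c_e\ell_e=x_e^2$. For each vertex $v$, put
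\[
d_v=\sum_{e\ni v}c_e,\qquad q_v=d_v^{-1/2},\qquad t_v=\sum_{e\ni v}x_e^2\leq1 .
\]
We have $\sum_vt_v=2\|x\|^2$ and $\|x\|\geq1$. By (\ref{eq:lewis}), $\ell_e=c_ea_e^\top A^{-1}a_e$. This is the $e$-th diagonal entry of the orthogonal projection of $\mathbb R^E$ onto
\[
\mathcal L=\Big\{\big(\sqrt{c_e}\,(\phi_k-\phi_n+\kappa\lambda_e)\big)_{e=(k,n)}:\ \phi_v,\kappa\in\mathbb R\Big\}.
\]
For any subspace, such a diagonal entry is the maximum of $z_e^2$ over its vectors $z$ of norm at most one. Taking $\phi=\mathbf 1_v$ and $\kappa=0$ gives $\ell_e\geq c_e/d_v$ for $e\ni v$. Consequently
\begin{equation}\label{eq:local}
(c_e/d_v)^2\leq c_e\ell_e/d_v=x_e^2q_v^2 .
\end{equation}

\textit{Splitting the projection.} Let $X_{kn}=c_{kn}q_kq_n$ on $E$ and $X_{kn}=0$ elsewhere. The symmetric matrix $\hat X$ with off-diagonal blocks $X$ and $X^\top$ has at most $4\|X\|^2$ eigenvalues above $1/2$. Let $\mathcal L_0\subset\mathcal L$ be obtained by requiring that $\kappa=0$ and that $\psi=(\sqrt{d_v}\phi_v)_v$ be orthogonal to the corresponding eigenvectors. For the resulting vector $z$,
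\[
\|z\|^2=\|\psi\|^2-\psi^\top\hat X\psi\geq\tfrac12\|\psi\|^2,\qquad
z_e^2\leq c_e(q_k^2+q_n^2)\|\psi\|^2 .
\]
Hence $\ell_e\leq2c_e(q_k^2+q_n^2)+s_e$, where the $s_e\in[0,1]$ are the diagonal entries of the projection onto the orthogonal complement of $\mathcal L_0$ in $\mathcal L$. Their sum $S$ is the dimension of this complement, so
\begin{equation}\label{eq:S}
S\leq1+4\|X\|^2 .
\end{equation}
Multiplying the bound on $\ell_e$ by $\ell_e$ gives $\ell_e^2\leq2x_e^2(q_k^2+q_n^2)+s_e\ell_e$, and therefore
\begin{equation}\label{eq:ell}
\ell_e\leq\sqrt2\,x_e(q_k+q_n)+s_e .
\end{equation}

\textit{Few vertices have a large $q_v$.} By Cauchy--Schwarz, $1=(\sum_{e\ni v}x_e)^2\leq d_v\sum_{e\ni v}\ell_e$. Let $g_v=(q_v-6)_+$ and $U=\{v:g_v>0\}$. For $v\in U$, inequality (\ref{eq:ell}) yields
\[
36+12g_v\leq q_v^2\leq\sum_{e\ni v}\ell_e\leq\sqrt2\Big(12+g_v+\sum_{e=\{v,v'\}}x_eg_{v'}\Big)+\sum_{e\ni v}s_e .
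\]
We sum over $U$ and use that $x$ is doubly stochastic. Since $36-12\sqrt2\geq19$ and $12-2\sqrt2\geq9$,
\begin{equation}\label{eq:U}
19|U|+9\sum_vg_v\leq2S .
\end{equation}

\textit{Closing the estimate.} We have $X_{kn}^2\leq\frac12(c_e/d_k)^2+\frac12(c_e/d_n)^2$. The sum $\sum_{e\ni v}(c_e/d_v)^2$ is always at most one, and by (\ref{eq:local}) it is at most $36t_v$ when $v\notin U$. Thus $\|X\|^2\leq\frac12|U|+36\|x\|^2$. With (\ref{eq:S}) and (\ref{eq:U}), this gives $S\leq145\|x\|^2+\frac29S$. Hence $S\leq187\|x\|^2$ and $\sum_vg_v\leq42\|x\|^2$. Finally, by (\ref{eq:ell}) and $\sum_es_e^2\leq S$,
\[
\sum_ex_e\ell_e\leq\sqrt2\sum_vq_vt_v+\|x\|\sqrt S\leq\big(\sqrt2\,(12+42)+14\big)\|x\|^2\leq100\|x\|^2 .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
We adapt the argument of \cite{Auer}. Let $g=\lfloor K/m\rfloor$ and $b=\lfloor N/g\rfloor$. Then
\[
mg\geq K/2,\qquad b\geq\max\{m,\,256,\,mN/(2K)\}.
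\]
Split the SUs into $m$ groups of size at least $g$, and fix $g$ disjoint blocks of $b$ channels. A \textit{cell} consists of a group and a block. In each cell, independently, mark one channel of the block uniformly at random. Put
\[
\varepsilon=\min\big\{1/4,\ \sqrt{b/T}/100\big\}.
\]
A pair has quality $1/2+\varepsilon$ if the channel is marked for the SU's group, and $1/2$ otherwise. In the model of Section~\ref{sec:model}, this is realized by $\mu_n=1$ and independent false alarms.

The expected number of distinct marked channels in a block is at least $m-\binom m2/b\geq m/2$. Each group marks $g$ channels and has at least $g$ SUs. So one assignment can give every marked channel to an SU of a group that marked it. Hence, on average over the marks, $\lambda^*\geq K/2+\varepsilon mg/2$.

A \textit{visit} to a cell is a use of a channel of its block by an SU of its group. A \textit{hit} is a visit to the marked channel. A cell has at most $T$ hits, because a channel is used at most once per slot. At most $K/16\leq mg/8$ cells receive more than $16T$ visits, and together they have at most $mgT/8$ hits.

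Fix a cell, and condition on the marks of the other cells. Reveal the rewards of each slot in a fixed order. Let $V_n\leq T$ count the visits to channel $n$ among the first $16T$ visits to the cell. Let $\mathbb P_n$ be the law of the history, stopped at the $16T$-th visit if there is one, when $n$ is marked. Let $\mathbb P_0$ be the same law when the cell has no mark. By the chain rule,
\[
\mathrm{KL}(\mathbb P_0,\mathbb P_n)=-\tfrac12\ln(1-4\varepsilon^2)\,\E_0[V_n]\leq4\varepsilon^2\,\E_0[V_n].
\]
Pinsker's inequality gives $\E_n[V_n]\leq\E_0[V_n]+T\sqrt{2\varepsilon^2\E_0[V_n]}$. Since $\sum_nV_n\leq16T$, averaging over the block yields
\[
\frac1b\sum_n\E_n[V_n]\leq\frac{16T}b+T\sqrt{\frac{32\varepsilon^2T}b}\leq\frac T8 .
\]
The expected total number of hits is therefore at most $mgT/4$. The regret, averaged over the marks, is at least
\[
\frac{\varepsilon mgT}4\geq\frac{\varepsilon KT}8\geq\frac1{1200}\min\big\{KT,\sqrt{mKNT}\big\},
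\]
and some choice of marks has regret at least this average.
\end{IEEEproof}

\end{document}
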